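# Exact f-divergence Rates of Generative Adversarial Networks with a General Measuring Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case rate at which the GAN estimator converges in $f$-divergence. The result covers every bounded monotone measuring function $\phi$ whose objective is a divergence. For classes of pseudo-dimension $V$, with $n$ real and $m$ generated samples, the rate is an explicit function of $\tau=V/\min(n,m)$, and the upper and lower bounds agree up to constants. For the Kullback-Leibler (KL), squared Hellinger and Pearson $\chi^2$ divergences the best attainable rate is $\tau\log(1/\tau)$. It is attained exactly when the calibration function of $\phi$ is of quadratic order at zero, while $\phi(t)=t$ gives exactly $\sqrt\tau$. No measuring function is optimal for these divergences and for total variation at once. The upper bounds are oracle inequalities and also hold almost surely. They remove the non-vanishing term from the bounds of Hasan and Sang, and together with the lower bound they answer the two questions left open by those authors.

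**Keywords:** f-divergence, GAN, lower bound, measuring function, oracle inequality, pseudo-dimension.

## 1. Introduction

A generative adversarial network (GAN) [13] fits a generator by playing it against a discriminator. In the formulation of Arora et al. [1], the discriminator is scored through a measuring function $\phi$. Many choices of $\phi$ identify the target distribution when the data are unlimited. We ask how accurate each choice is with a finite sample.

Let $I$ be an interval symmetric about $1/2$, and let $\phi:I\to\mathbb R$ be bounded and nondecreasing. Let $\mathcal F=\{f_w:w\in\mathcal W\}$ be a class of $I$-valued discriminators and $\mathcal G=\{g_\theta:\theta\in\Theta\}$ a class of generators. The target is $X\sim\nu$, the latent variable is $Z\sim\mu$, and $Q_\theta$ is the law of $g_\theta(Z)$. The population objective is

$$L(\theta,w)=\mathbb E\phi(f_w(X))+\mathbb E\phi(1-f_w(g_\theta(Z)))-2\phi(1/2).\tag{1}$$

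Take independent i.i.d. samples $X_1,\dots,X_n$ and $Z_1,\dots,Z_m$, with empirical measures $\hat\nu_n$ and $\hat\mu_m$. Let $\hat L$ be (1) with the expectations replaced by sample averages. The GAN estimator is

$$\hat\theta\in\arg\min_{\theta}\sup_{w}\hat L(\theta,w).\tag{2}$$

Put $N=\min(n,m)$, and let the integer $V\ge1$ bound the pseudo-dimensions of $\mathcal F$ and $\mathcal F\circ\mathcal G$. For ReLU networks with $W$ weights and $\ell$ layers in total, one can take $V=O(W\ell\log W)$ [4]. We assume as usual that $\hat\theta$ is measurable and that suprema may be taken over countable subsets.

Write $\rho_\nu$ and $\rho_\theta$ for the densities of $\nu$ and $Q_\theta$. For convex $f$ with $f(1)=0$, the $f$-divergence is

$$d_f(Q_\theta\|\nu)=\int\rho_\nu\, f(\rho_\theta/\rho_\nu).$$

Subtracting a supporting line at $1$, we take $f\ge0$. The total variation (TV), KL, squared Hellinger and Pearson $\chi^2$ divergences correspond to $|x-1|/2$, $x\log x-x+1$, $(\sqrt x-1)^2$ and $(x-1)^2$.

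For $\phi(t)=t$, Zhang et al. [25] bounded the KL error by a Rademacher complexity, and Liang [18] obtained KL and Hellinger bounds with stochastic term $\sqrt{V\log N/N}$. Hasan and Sang [14, Theorems 3.2, 3.4, 3.5] treated a general $\phi$. They bound the symmetrized KL, squared Hellinger and $\chi^2$ errors by

$$2\sup_\theta\|h_\theta-\phi(f_w)\|_\infty+\inf_\theta\sup_wL(\theta,w)+O_{a.s.}\Big(\sqrt{\tfrac{\log m}{m}}+\sqrt{\tfrac{\log n}{n}}\Big)+2\phi(1/2),\tag{3}$$

where $h_\theta$ is a function of $\rho_\nu/\rho_\theta$ that depends on the divergence. Their objective has an absolute value around the two expectations in (1). Their proof takes $\phi>0$, and then their estimator is (2). Because of its last term, (3) does not tend to zero. They leave two problems open: lower bounds, and a treatment of general convex $f$.

For $\phi=\log$ and the Jensen-Shannon divergence, Biau et al. [6] proved a rate $n^{-1/2}$. Puchkin et al. [21] improved it to $\log n/n$ for Lipschitz parametrizations, and theirs is the closest fast-rate result. For other nonlinear objectives, [7, 24] bound the error in the training divergence by global complexities, and [22] gives asymptotics in regular parametric models. Squared Hellinger rates of order $V/n$, up to logarithms, are known for estimators other than (2) [2, 8]. These works do not determine the rate of (2) as a function of $\phi$ and $f$.

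Our answer uses the two functions

$$\Gamma(r)=\sup_{t\in I}\Big\{\tfrac{1+r}2\phi(t)+\tfrac{1-r}2\phi(1-t)\Big\}-\phi(1/2),\qquad \Lambda(r)=\tilde f(r)+\tilde f(-r),$$

where $\tilde f(r)=(1+r)f\big(\frac{1-r}{1+r}\big)$, extended to $r=\pm1$ by limits. The function $\Gamma$ is defined on all of $\mathbb R$. On $[0,1]$ it is the calibration function of [5], and its link with divergences is developed in [20, 24]. Define

$$H(u)=\sup_{r\ge u}\frac{\Gamma(r)}{r^2},\qquad S(\tau)=\tau\int_{\sqrt\tau}^\infty H(u)\frac{du}u,\qquad \Phi(v)=\sup_{0<r\le1/2}\Lambda(r)\min\Big\{1,\frac v{\Gamma(r)}\Big\}.\tag{4}$$

We prove that, when the approximation errors vanish,

$$\text{the worst-case value of }\ \mathbb E\,d_f(Q_{\hat\theta}\|\nu)\ \text{ is of exact order }\ \Phi\big(S(V/N)\big).$$

Here $S(V/N)$ is the score a discriminator can gain from sampling noise alone. The quantity $\Phi(v)$ is the largest $f$-divergence that a generator can hide below a score $v$.

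Section 2 proves a localized inequality for the estimator. Section 3 gives the upper bound, the matching lower bound, and their consequences for the four classical divergences. Section 4 concludes.

## 2. Localized inequality for the GAN estimator

Split $\phi$ into odd and even parts about $1/2$:

$$a(t)=\frac{\phi(t)-\phi(1-t)}2,\qquad k(t)=\phi(1/2)-\frac{\phi(t)+\phi(1-t)}2,\qquad b=\sup|a|.$$

Then $\phi(t)-\phi(1/2)=a(t)-k(t)$ and $\Gamma(r)=\sup_t\{ra(t)-k(t)\}$. So $\Gamma$ is even and convex, with $0\le\Gamma(r)\le\Gamma(0)+b|r|$. Monotonicity of $\phi$ gives $|k|\le|a|$.

We write $Ph=\int h\,dP$. Let $M_\theta=(\nu+Q_\theta)/2$ and $r_\theta=(\rho_\nu-\rho_\theta)/(\rho_\nu+\rho_\theta)$. For $\lambda>0$ put

$$d_\lambda(\theta)=\sup_w\big\{\lambda(\nu-Q_\theta)a(f_w)-(\nu+Q_\theta)k(f_w)\big\},\qquad D_\lambda(\theta)=2\int\Gamma(\lambda r_\theta)\,dM_\theta .$$

Thus $d_1(\theta)=\sup_wL(\theta,w)$, and $d_{1/2}$ is the same objective after each real or fake label is flipped with probability $1/4$. Pointwise maximization shows that $D_\lambda\ge d_\lambda$ is the value reached by unrestricted discriminators. The discriminator approximation error is

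$$\Delta_\lambda=\sup_\theta\{D_\lambda(\theta)-d_\lambda(\theta)\}.$$

Throughout the paper we assume:

**(A1)** $\Gamma(0)=0$, and $\Gamma(r)>0$ for $r>0$.

This says precisely that the unrestricted objective $D_1$ vanishes when, and only when, the two distributions agree. It implies $k\ge0$. Neither concavity nor continuity of $\phi$ is required. In this section, constants $C$ depend only on $\phi$. We also put $\Omega(\tau)=\tau H(\sqrt\tau)$.

**Lemma 2.1** *(i) There is a nondecreasing $q:(0,b)\to[0,1]$ such that, with $K(s)=\int_0^sq$,*

$$\Gamma(r)=\int_0^b(r-q(v))_+\,dv\quad(r\ge0),\qquad k(t)\ge K(|a(t)|)\quad(t\in I).$$

*(ii) The functions $S,\Omega$ are nondecreasing, the functions $S(\tau)/\tau$ and $\Omega(\tau)/\tau$ are nonincreasing, and $\Omega(\tau)\le2S(\tau)\le2b\sqrt\tau$. With $r_i=\sqrt\tau\,e^{2^i-1}$,*

$$\tau\sum_{i\ge0}2^iH(r_i)\le4S(\tau),\tag{5}$$

$$\Gamma(y\sqrt\tau)\log y\le y^2S(\tau)\qquad(y\ge1).\tag{6}$$

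**Proof.** (i) For $r\ge1$, the expression defining $\Gamma(r)$ is nondecreasing in $t$. Hence $\Gamma$ is affine with slope $b$ on $[1,\infty)$. Let $q(v)=\inf\{r\ge0:\Gamma'_+(r)>v\}\le1$. The formula for $\Gamma$ follows from Fubini's theorem. For $0<s<|a(t)|$ and $r=q(s)$,

$$k(t)\ge rs-\Gamma(r)=rs-\int_0^s(r-q)=K(s).$$

Now let $s$ increase to $|a(t)|$.

(ii) The function $H$ is nonincreasing and $H(u)\le b/u$. Also

$$\Omega(\tau)=\sup_{y\ge1}y^{-2}\Gamma(y\sqrt\tau),\qquad S(\tau)=\int_1^\infty\Omega(y^2\tau)\,y^{-3}\,dy.$$

These facts give the first assertions. The integral of $H(u)/u$ over $[r_i,r_{i+1}]$ is at least $2^iH(r_{i+1})$, so the left side of (5) is at most $\Omega(\tau)+2S(\tau)$. Finally, $S(\tau)\ge\tau H(y\sqrt\tau)\log y$ gives (6). ■

We use three standard facts. Here $P_n$ is the empirical measure of an i.i.d. sample from $P$, $\|\cdot\|$ is the $L^2(P)$ norm, and $\tau=V/n$.

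* **(E1)** Composition with a fixed monotone function does not increase pseudo-dimension. A $[0,1]$-valued class of pseudo-dimension at most $V$ has $L^2$ covering numbers at most $(A_0/\epsilon)^{2V}$, $0<\epsilon\le1$, under every probability measure. Here $A_0$ is an absolute constant [15].
* **(E2)** If a class bounded by $1$ has such covering numbers at most $(2A_0/\epsilon)^{3V}$, and $\|h\|\le\sigma\le1$ on the class, then [10, Proposition 2.1]
$$\mathbb E\sup_h|(P_n-P)h|\le C\big(\sigma\sqrt{\tau\log(e/\sigma)}+\tau\log(e/\sigma)\big).$$
* **(E3)** If $|h|\le U$ and $\|h\|\le\sigma$ on a class, then with probability at least $1-e^{-x}$,
$$\max_{j\le n}\frac jn\sup_h|(P_j-P)h|\le C\Big(\mathbb E\sup_h|(P_n-P)h|+\sigma\sqrt{x/n}+Ux/n\Big).$$
This is the maximal form of Talagrand's inequality [12, Theorem 3.3.9].

The next lemma is a ratio bound of the kind studied in [11].

**Lemma 2.2** *Let a $[0,1]$-valued class have pseudo-dimension at most $V$. Let $\beta\ge1$ and $\sigma\ge\max\{e^{-\beta},\sqrt{\tau\beta}\}$. Then $\xi=\sup_h|(P_n-P)h|/(\|h\|+\sigma)$ satisfies $\mathbb E\xi^2\le C\tau\beta$.*

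**Proof.** The functions $\sigma h/(\|h\|+\sigma)$ are members of the class multiplied by scalars in $[0,1]$, and their norms are at most $\min(\sigma,1)$. By (E1) and a grid for the scalar, (E2) applies. It gives $\mathbb E(\sigma\xi)\le C\sigma\sqrt{\tau\beta}$. Since $1/n\le\tau\beta\le\sigma\sqrt{\tau\beta}$, (E3) gives $\xi\le Cx\sqrt{\tau\beta}$ with probability at least $1-e^{-x}$, for every $x\ge1$. Integrating the tail proves the claim. ■

The even part $k$ acts as a penalty that absorbs fluctuations, as in the offset method [19, 23]. To obtain the sharp remainder for an arbitrary $k$, we cut each function into layers according to the slope $q$, on a doubly exponential scale.

**Lemma 2.3** *Let $\mathcal U$ be an $I$-valued class of pseudo-dimension at most $V$. Let $0<\delta\le1$ and $x\ge1$. With probability at least $1-e^{-x}$, for all $u\in\mathcal U$ and $n/2\le j\le n$,*

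$$|(P_j-P)\phi(u)|\le\delta Pk(u)+\frac C\delta\big\{S(V/n)+\Omega(x/n)\big\}.$$

**Proof.** Put $\eta=x/n$. If $\tau>1$ or $\eta>1$, the term in braces is at least $\Gamma(1)/2$ and the claim is trivial. So assume $\tau,\eta\le1$.

*Step 1: layers.* Let $\psi_u=\phi(u)-\phi(1/2)$. Fix one sign and let $h=(\psi_u)_\pm/2$. Then $h$ is a monotone function of $u$, and $0\le h\le|a(u)|$. Partition $(0,b)$ into the intervals

$$J_{-1}=\{q<r_0\},\qquad J_i=\{r_i\le q<r_{i+1}\}\quad(i\ge0).$$

Let $\ell_i$ be the length of $J_i$, and discard the intervals of length zero. Finitely many remain, because $q\le1$. Define

$$h_i=\int_{J_i\cap(0,h)}dv,\qquad K_i=\int_{J_i\cap(0,h)}q(v)\,dv .$$

Then $h=\sum_ih_i$ and $K(h)=\sum_iK_i$. By (E1), the functions $h_i/\ell_i$ form, for each $i$, a $[0,1]$-valued class of pseudo-dimension at most $V$.

For the lowest layer, Lemma 2.1(i) gives $\ell_{-1}\sqrt\tau\le\Gamma(2\sqrt\tau)\le4\Omega(\tau)$. Lemma 2.2 with $\beta=\sigma=1$ therefore yields

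$$\mathbb E\sup_u|(P_n-P)h_{-1}|\le C\Omega(\tau).\tag{7}$$

For $i\ge0$ and $z\ge0$ we have, pointwise,

$$zh_i-K_i\le\int_{J_i}(z-q)_+\le z^2H(r_i).\tag{8}$$

Indeed, the integral vanishes if $z\le r_i$ and is at most $\Gamma(z)$ otherwise. Let $\bar r=\min(r_{i+1},1)$. Since $q\le\bar r$ on $J_i$, the second inequality of (8) at $z=2\bar r$ gives $\ell_i\le4\bar rH(r_i)$.

Apply Lemma 2.2 with $\beta=2^{i+1}$ and $\sigma=\sqrt{\tau\beta}/\bar r$. This is allowed because $\bar r\le1$ and $\sigma\ge\sqrt\tau/r_{i+1}=e^{1-\beta}$. We obtain a variable $\xi_i$ with $\mathbb E\xi_i^2\le C\tau2^i$ such that, for all $u$,

$$|(P_n-P)h_i|\le\xi_i\|h_i\|+4\xi_i\sqrt{\tau\beta}\,H(r_i).$$

If $\|h_i\|>0$, insert $z=\xi_ih_i/(\delta\|h_i\|)$ in (8) and integrate. This gives

$$\xi_i\|h_i\|\le\delta PK_i+\xi_i^2H(r_i)/\delta,$$

which also holds when $\|h_i\|=0$.

Sum over the layers and the two signs, and use (5) and (7). At each point only one sign contributes, and there $K(h)\le k(u)$. Hence

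$$\mathbb E\sup_u\big(|(P_n-P)\psi_u|-2\delta Pk(u)\big)_+\le CS(\tau)/\delta.\tag{9}$$

*Step 2: concentration.* We reweight the class, as in [3]. Let

$$R=\{S(\tau)+\Omega(\eta)\}/\delta^2,\qquad \bar\psi_u=\psi_u/(Pk(u)+R).$$

By (9), $\mathbb E\sup_u|(P_n-P)\bar\psi_u|\le C\delta$. For $z\ge0$,

$$z|a(u)|\le k(u)+\Gamma(z)\le k(u)+\Omega(\eta)+z^2H(\sqrt\eta).$$

Take $z=\sqrt\eta\,|a(u)|/(\delta\|a(u)\|)$ when the norm is nonzero, and integrate. This gives $\sqrt\eta\|a(u)\|\le2\delta(Pk(u)+R)$, so $\sqrt\eta\|\bar\psi_u\|\le4\delta$. Also $\Omega(\eta)\ge\Gamma(1)\eta$, so $\eta|\bar\psi_u|\le C\delta^2$.

By (E3), with probability at least $1-e^{-x}$ we have $|(P_j-P)\psi_u|\le C\delta(Pk(u)+R)$ for all $u$ and $n/2\le j\le n$. Replacing $\delta$ by $\delta/C$ finishes the proof. ■

From now on,

$$E=S(V/N)+\Omega(x/N),\qquad \kappa(\theta,w)=(\nu+Q_\theta)k(f_w).$$

**Lemma 2.4** *Let $0<\delta\le1$ and $x\ge1$. With probability at least $1-2e^{-x}$,*

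$$|\hat L(\theta,w)-L(\theta,w)|\le\delta\kappa(\theta,w)+CE/\delta\quad\text{for all }\theta,w.\tag{10}$$

*When (10) holds with $\delta=1/2$,*

$$d_{1/2}(\hat\theta)\le\tfrac14\inf_\theta d_2(\theta)+CE.\tag{11}$$

*For fixed classes and distributions, almost surely (10) holds for all sufficiently large $n,m$ with $x=\log\log N$.*

**Proof.** Apply Lemma 2.3 to $\mathcal F$ and to $1-\mathcal F\circ\mathcal G$, and use $k(1-t)=k(t)$. This gives (10).

Write $L=T-\kappa$, where $T=(\nu-Q_\theta)a(f_w)$. For $\delta=1/2$, (10) implies

$$2(T/2-\kappa)-CE\le\hat L\le\tfrac12(2T-\kappa)+CE.$$

Taking suprema over $w$ and using (2) proves (11).

For the last claim, apply Lemma 2.3 to each sample at size $2^l$ with $x=2\log l$. The failure probabilities are summable in $l$. The Borel-Cantelli lemma and Lemma 2.1(ii) complete the proof. ■

## 3. Exact convergence rates of f-divergences

In the notation above, $d_f(Q_\theta\|\nu)=\int\tilde f(r_\theta)\,dM_\theta$. The function $\Lambda$ is even and convex, hence nondecreasing on $[0,1/2]$. Call a function $G$ *doubling* if $G(r)\le AG(r/2)$ on $(0,1/2]$ for some $A$. We assume:

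**(A2)** $\Lambda>0$ on $(0,1/2]$, and at least one of $\Lambda$ and $\Gamma$ is doubling.

**(A3)** $\tilde f(r_\theta)\le B$ for all $\theta$, where $B\ge\Lambda(1/2)$ is a constant.

For TV we have $\Lambda(r)=2r$, and $\Lambda(r)\asymp r^2$ whenever $f''(1)>0$. So for the usual divergences (A2) holds with every $\phi$. Condition (A3) is automatic for the TV, Hellinger and Jensen-Shannon divergences. For KL and $\chi^2$ it says that $\rho_\theta/\rho_\nu$ is uniformly bounded, without which (3) is infinite. Constants $c,C>0$ now depend only on $\phi$, $f$ and $B$.

### 3.1. Upper bound for a general f-divergence

We first recall the closest earlier inequality [21, Theorem 1]. It takes $\phi=\log$, $m=n$, and discriminators bounded away from $0$ and $1$. The generators, discriminators and generated densities must be Lipschitz in their $d$ parameters. With probability $1-e^{-x}$, the Jensen-Shannon error is then at most $\Delta+C(\sqrt{\Delta\eta}+\eta)$. Here $\Delta$ is the sum of the two approximation errors, and $\eta$ is of order $(d\log n+x)/n$ for fixed Lipschitz constants. Part (b) below gives an inequality of this shape for every $\phi$ with doubling $\Gamma$.

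**Theorem 3.1** *Assume (A1)-(A3) and let $x\ge1$. Each of the following holds with probability at least $1-2e^{-x}$.*

*(a)*
$$d_f(Q_{\hat\theta}\|\nu)\le C\,\Phi\Big(\Delta_{1/2}+\inf_\theta D_2(\theta)+E\Big).$$

*(b) If $\Gamma$ is doubling and $0<\delta\le1$, then*
$$D_1(\hat\theta)\le(1+\delta)\Big(\Delta_1+\inf_\theta d_1(\theta)_+\Big)+CE/\delta .$$

*(c) If $\Gamma$ is doubling, then*
$$d_f(Q_{\hat\theta}\|\nu)\le C\,\Phi\Big(\Delta_1+\inf_\theta d_1(\theta)_++E\Big).$$

*For fixed classes and distributions, almost surely these bounds hold for all sufficiently large $n,m$ with $x=\log\log N$.*

**Proof.** Let $\Phi_\lambda$ be defined as $\Phi$ in (4), with $\Gamma(\lambda r)$ in place of $\Gamma(r)$. Then

$$\Phi_{2\lambda}\le\Phi_\lambda\le C\Phi_{2\lambda}.\tag{12}$$

If $\Lambda$ is doubling, the second inequality follows on replacing $r$ by $r/2$. If $\Gamma$ is doubling, then $\Gamma(2r)\le A\Gamma(r)$ for all $r>0$ and some $A\ge2$, because $\Gamma(r)\asymp r$ away from zero. This again gives (12).

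Next we show, for $\lambda\in\{1/2,1\}$ and $v>0$, that

$$D_\lambda(\theta)\le v\quad\Longrightarrow\quad d_f(Q_\theta\|\nu)\le C\Phi(v).\tag{13}$$

For $|r|\le1/2$, the definition of $\Phi_\lambda$ gives

$$\tilde f(r)\le\Lambda(r)\le\Phi_\lambda(v)\{1+\Gamma(\lambda r)/v\}.$$

Where $|r_\theta|>1/2$, condition (A3) and monotonicity of $\Gamma$ give the same final bound on $\tilde f(r_\theta)$ with an extra factor $B/\Lambda(1/2)$. Integrating against $M_\theta$ and using (12) proves (13). Note also that $\Phi(yv)\le y\Phi(v)$ for $y\ge1$.

By (11), $D_{1/2}(\hat\theta)\le\Delta_{1/2}+\inf_\theta D_2(\theta)+CE$. With (13), this proves (a).

For (b), we have $2L+\kappa\le D_2(\theta)\le AD_1(\theta)$. Substituting the resulting bound on $\kappa$ in (10), with $\delta\le1/(2A)$, gives

$$(1+2\delta)L-\delta AD_1-CE/\delta\le\hat L\le(1-2\delta)L+\delta AD_1+CE/\delta .$$

Take suprema over $w$, compare $\hat\theta$ with any $\theta$, and use $D_1\le d_1+\Delta_1$ at both parameters. This yields

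$$(1-A\delta)D_1(\hat\theta)\le\{1+(A+2)\delta\}\{\Delta_1+d_1(\theta)_+\}+CE/\delta .$$

Rescaling $\delta$ proves (b). Part (c) follows from (b) and (13). ■

**Remark 3.1** *Theorem 3.1 has no term $2\phi(1/2)$. By Lemma 2.1, $E\le C\sqrt{(V+x)/N}$ for every $\phi$. So the almost sure value of $E$ is always of smaller order than the stochastic term of (3), and Section 3.3 shows that it is often polynomially smaller.*

### 3.2. Matching lower bound

Call a problem $(\nu,\mu,\mathcal F,\mathcal G)$ *well specified* if $\nu=Q_\theta$ for some $\theta$ and $\Delta_{1/2}=\Delta_1=0$. Let $\mathcal R_{\phi,f}(V,n,m)$ be the supremum of $\mathbb E\,d_f(Q_{\hat\theta}\|\nu)$ over well-specified problems that satisfy (A3) and have both pseudo-dimensions at most $V$. Our main result is the following.

**Theorem 3.2** *Assume (A1) and (A2). There is $\tau_0>0$, depending only on $\phi$ and $f$, such that for $V\ge9$ and $V/N\le\tau_0$,*

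$$c\,\Phi\big(S(V/N)\big)\le\mathcal R_{\phi,f}(V,n,m)\le C\,\Phi\big(S(V/N)\big).$$

*The lower bound is attained by a problem with two generators. In that problem the wrong generator is the unique solution of (2) with probability at least $3/4$.*

The proof uses two further published facts.

* **(E4)** Let $Y$ be the mean of $N$ independent Bernoulli($\pi$) variables. If $0<\pi,\epsilon\le1/2$ and $N\pi\epsilon^2\ge3$, then each of the events $\{Y\ge(1+\epsilon)\pi\}$ and $\{Y\le(1-\epsilon)\pi\}$ has probability at least $\exp(-9N\pi\epsilon^2)$ [17].
* **(E5)** Multinomial counts are negatively associated. This property is preserved under changing all signs, joining independent families, and taking nondecreasing functions of disjoint subfamilies. Negatively associated variables satisfy $\mathbb P(Y_j<y_j\ \forall j)\le\prod_j\mathbb P(Y_j<y_j)$ [16].

**Proof.** Write $\tau=V/N$ and $S=S(\tau)$. By Lemma 2.1, $E\le(1+2x)S$. Theorem 3.1(a) then gives $d_f\le Cx\Phi(S)$ with probability at least $1-2e^{-x}$. Integrating proves the upper bound.

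For the lower bound, let $\nu=\mu$ be uniform on $[0,1]$ and let $g_0$ be the identity. We build discriminators that gain a score of order $S$ from noise in $[1/2,1]$. We then build a wrong generator whose error, confined to $[0,1/2)$, produces a smaller score.

*Step 1: scales.* Let $r_i$ be as in Lemma 2.1. Let $i_0\ge8$ be a large absolute constant, and let $i_1$ be the last index with $r_{i_1}\le1/16$. For small $\tau_0$ we have $i_1\ge i_0$. We claim that

$$\tau\sum_{i=i_0}^{i_1}2^iH(r_i)\ge cS.\tag{14}$$

Split the integral in (4) at the points $r_i$. The range $[r_i,r_{i+1}]$ contributes at most $\tau2^iH(r_i)$ to $S$. The range $[r_0,r_{i_0}]$ contributes at most $2^{i_0}\Omega(\tau)\le2^{i_0}\Omega(r_{i_0}^2)\le C\tau H(r_{i_0})$. The range beyond $r_{i_1+1}$ contributes at most $16b\tau\le C\tau H(r_{i_1})$, since $H(r_{i_1})\ge\Gamma(1)$. This proves (14).

For $r>1/16$ we have $\Gamma(r)/r^2\le16b\le C\,\Gamma(1/16)$. Hence for $i_0\le i\le i_1$ we can choose $u_i\in[r_i,1/16]$ and $t_i>1/2$ with

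$$\Gamma(u_i)/u_i^2\ge cH(r_i),\qquad u_ia(t_i)-k(t_i)\ge\Gamma(u_i)/2 .$$

Put $\epsilon_i=8u_i$ and $\pi_i=2^i/(18N\epsilon_i^2)$.

*Step 2: a forest of intervals.* The hierarchy below is reminiscent of the generalized random energy model [9]. It collects noise from all scales at the cost of one dimension per tree.

Take $T=\lfloor(V-7)/2\rfloor\ge V/10$ rooted trees. The roots have level $i_0-1$. For $i_0\le i\le i_1$, each node of level $i-1$ has $2^{2^i}$ children. A tree thus has at most $4^{2^i}$ nodes of level $i$.

Assign to each node of level $i\ge i_0$ an interval of length $\pi_i$. Since $Nu_i^2\ge Ve^{2(2^i-1)}$, the total length is at most $\sum_{i\ge i_0}2^i(4/e^2)^{2^i}$. This is below $1/2$ for large $i_0$, so all the intervals can be placed disjointly in $[1/2,1]$.

Let $J$ be an interval of level $i$, and write $a=a(t_i)$ and $k=k(t_i)$. Raising a discriminator from $1/2$ to $t_i$ on $J$ changes its empirical objective at $g_0$ by

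$$G(J)=(a-k)\hat\nu_n(J)-(a+k)\hat\mu_m(J).$$

Both $a-k$ and $a+k$ are nonnegative. Call the node *good* if $G(J)\ge2\pi_i\Gamma(u_i)$. Consider the event

$$\begin{aligned}&\hat\nu_n(J)\ge(1+\epsilon_i)\pi_i,\quad\hat\mu_m(J)\le(1+\epsilon_i/2)\pi_i&&\text{if }n\le m,\\&\hat\mu_m(J)\le(1-\epsilon_i)\pi_i,\quad\hat\nu_n(J)\ge(1-\epsilon_i/2)\pi_i&&\text{if }m<n.\end{aligned}$$

On this event $G(J)\ge\pi_i(a\epsilon_i/2-4k)=4\pi_i(u_ia-k)$, so the node is good.

We have $N\pi_i\epsilon_i^2=2^i/18\ge8$. Apply (E4) to the first condition of the event and Chebyshev's inequality to the second. By independence, the node is good with probability at least $\frac12\exp(-2^{i-1})$.

By (E5), the variables $G(J)$ are negatively associated. So the probability that some non-leaf node of a given tree has no good child is at most

$$\sum_{i\ge i_0}4^{2^i}\exp\Big\{-\tfrac12(2/\sqrt e)^{2^i}\Big\}\le\frac1{100}$$

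for large $i_0$. By Markov's inequality, with probability at least $0.98$ at least $T/2$ trees have a root-to-leaf path whose non-root nodes are all good. By (14), the gains along these paths, one per tree, sum to at least

$$T\sum_{i=i_0}^{i_1}\pi_i\Gamma(u_i)\ge c_0S,\tag{15}$$

where $c_0>0$ depends only on $\phi$.

*Step 3: the wrong generator.* By (12), there is $r\in(0,1/2]$ with

$$\Lambda(r)\min\{1,S/\Gamma(4r)\}\ge c\Phi(S).$$

We may take $r\ge\sqrt\tau/8$, because $\Gamma(\sqrt\tau/2)\le\Omega(\tau)/2\le S$ and $\Lambda$ is nondecreasing. Fix $\gamma\in(0,1/4]$ so small that

$$\gamma+6400/\log(40/\sqrt\gamma)<c_0,\tag{16}$$

and set

$$s=\gamma\min\{1,S/\Gamma(4r)\},\qquad z=10/\sqrt{Ns}.$$

Inequality (6) with $y=\tau^{-1/2}$ gives $S\ge\frac12\Gamma(1)\tau\log(1/\tau)$. Therefore

$$Nsr\ge\gamma\min\Big\{\frac1{8\sqrt\tau},\ \frac{\Gamma(1)\log(1/\tau)}{8b}\Big\}\ge200$$

for small $\tau_0$. In particular $z\le1/2$. Using (6) again, now with $y=40/\sqrt s$ and $4z\le y\sqrt\tau$, we get

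$$s\Gamma(4r)\le\gamma S,\qquad s\Gamma(4z)\le1600\,S/\log(40/\sqrt\gamma).\tag{17}$$

Let $B_+=[0,(1+r)s)$ and $B_-=[(1+r)s,2s)$. Let $g_1$ be the increasing piecewise linear map that sends $[0,(1-r)s)$ linearly onto $B_+$, sends $[(1-r)s,2s)$ linearly onto $B_-$, and is the identity elsewhere. Take $\mathcal G=\{g_0,g_1\}$. For $\theta=1$ we have $M_\theta(B_\pm)=s$, with $r_\theta=\pm r$ on $B_\pm$ and $r_\theta=0$ elsewhere. So (A3) holds, and

$$d_f(Q_1\|\nu)=s\Lambda(r)\ge c\Phi(S).\tag{18}$$

*Step 4: the discriminators.* Since $\Gamma(z)>0$, there is $t_*$ with $za(t_*)>k(t_*)$. It satisfies

$$\phi(t_*)>\phi(1/2),\qquad za(t_*)\le2za(t_*)-k(t_*)\le\Gamma(2z).$$

Let $\mathcal F$ consist of two kinds of functions.

* A *two-cell discriminator* takes an arbitrary constant value in $I$ on each of $B_+$ and $B_-$, and equals $1/2$ elsewhere.
* A *path discriminator* selects at most one root-to-leaf path in each tree. It equals $t_i$ on the selected intervals of level $i$, equals $1-t_*$ on $B_+$, and equals $1/2$ elsewhere.

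The two-cell discriminators give $\Delta_\lambda=0$ for every $\lambda$, so the problem is well specified. They have pseudo-dimension at most $2$.

The path discriminators differ only on the intervals of the forest, and they cannot shatter two points from the same tree. Indeed, two incomparable nodes are never selected together, and a node is never selected without its ancestors. Their pseudo-dimension is therefore at most $T$.

By Sauer's lemma, the pseudo-dimension of a union of two classes is at most the sum of their pseudo-dimensions plus one. Hence $\mathrm{Pdim}(\mathcal F)\le T+3$ and $\mathrm{Pdim}(\mathcal F\circ\mathcal G)\le2T+7\le V$.

*Step 5: comparing the generators.* Let $\hat Q_1$ be the empirical law of the points $g_1(Z_j)$. By Chebyshev's inequality, each of the five masses $\hat\nu_n(B_\pm)$, $\hat Q_1(B_\pm)$ and $\hat\mu_m(B_+)$ is within $zs$ of its mean, except with probability at most $0.015$. Some $Z_j$ lies in $[(1-r)s,(1+r)s)$, except with probability at most $e^{-2mrs}\le e^{-400}$. With probability greater than $3/4$, all these events occur together with that of (15). We work on this intersection.

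At $g_0$, the cell $B_+$ contributes to the objective of a path discriminator at least

$$-2zs\,a(t_*)-4s\,k(t_*)\ge-6s\Gamma(2z)\ge-3s\Gamma(4z).$$

With (15), this gives

$$\sup_w\hat L(0,w)\ge c_0S-3s\Gamma(4z).\tag{19}$$

At $g_1$, we have $|(\hat\nu_n-\hat Q_1)(B_\pm)|\le2s(r+z)$ and $(\hat\nu_n+\hat Q_1)(B_\pm)\ge s$. So every two-cell discriminator scores at most

$$2s\Gamma(2r+2z)\le s\Gamma(4r)+s\Gamma(4z).$$

By (16) and (17), this is strictly less than the right side of (19).

Finally, passing from $g_0$ to $g_1$ moves at least one generated point from $B_+$ to $B_-$, and causes no other change of cell. Each such point lowers the score of every path discriminator by $\{\phi(t_*)-\phi(1/2)\}/m>0$.

Thus $\sup_w\hat L(1,w)<\sup_w\hat L(0,w)$, and $\hat\theta=1$. With (18), this proves the lower bound. ■

**Remark 3.2** *The lower bound holds for every ratio of $n$ to $m$. It is a worst case over classes of given pseudo-dimension, which is the complexity measure behind [14, 18]. A particular architecture may converge faster.*

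### 3.3. Total variation, KL, Hellinger and Pearson $\chi^2$ divergence bounds

Call $f$ *smooth* if $f''(1)$ exists and is positive. This covers KL in either direction and the squared Hellinger, Jensen-Shannon and $\chi^2$ divergences. Below, $\tau=V/N\le\tau_0$ and $V\ge9$ whenever $\mathcal R_{\phi,f}$ appears.

**Corollary 3.1** *Suppose $\Gamma(r)\asymp r^p$ as $r\downarrow0$. Then $\mathcal R_{\phi,f}(V,n,m)$ has the following exact order.*

| | total variation | smooth $f$ |
|---|---|---|
| $1\le p<2$ | $\tau^{1/2}$ | $\tau^{p/2}$ |
| $p=2$ | $(\tau\log(1/\tau))^{1/2}$ | $\tau\log(1/\tau)$ |
| $p>2$ | $(\tau\log(1/\tau))^{1/p}$ | $(\tau\log(1/\tau))^{2/p}$ |

**Proof.** On $(0,1]$ we have $H(u)\asymp u^{p-2}$ if $p<2$, and $H(u)\asymp1$ if $p\ge2$. So $S(\tau)\asymp\tau^{p/2}$ in the first case and $S(\tau)\asymp\tau\log(1/\tau)$ in the second. If $\Lambda(r)\asymp r^j$, then $\Phi(v)\asymp v^{\min(1,j/p)}$ for small $v$. Apply Theorem 3.2 with $j=1$ and $j=2$. ■

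**Remark 3.3** *The choice $\phi(t)=t$ on a bounded interval has $p=1$. A concave $\phi$ with $\phi'(1/2)>0>\phi''(1/2)$ has $k\asymp a^2$, and hence $p=2$. This includes $\log t$ on a compact subinterval of $(0,1)$, and $\log(\delta+(1-\delta)t)$ on $[0,1]$. For these two functions, in a fixed well-specified problem, Theorem 3.1 gives*

$$d_f(Q_{\hat\theta}\|\nu)=O_{a.s.}\Big(\frac{\log n}n+\frac{\log m}m\Big)\quad\text{for every smooth }f.$$

*This is the square of the stochastic term in (3).*

*Every $p>1$ occurs for a concave increasing $\phi$. Take $\phi(1/2+y)=y-|y|^\alpha/\alpha$ on $|y|\le1$, with $\alpha=p/(p-1)$. Then $\Gamma(r)=r^p/p$ on $[0,1]$. For $p>4$ the KL rate is slower than $\sqrt{\log N/N}$, so that rate does not hold for all measuring functions, even in well-specified problems.*

**Corollary 3.2** *Let $\phi$ satisfy (A1).*

*(i) For smooth $f$, $\mathcal R_{\phi,f}\ge c\,\tau\log(1/\tau)$. The reverse inequality holds up to a constant if and only if $\Gamma(r)\asymp r^2$ as $r\downarrow0$.*

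*(ii) For TV, $\mathcal R_{\phi,f}\ge c\sqrt\tau$, and $\phi(t)=t$ attains this order.*

*(iii) No $\phi$ attains the best order in both (i) and (ii).*

**Proof.** Let $f$ be smooth and fix $r,r'\in(0,1/2]$. For small $\tau$ we have $S(\tau)\le\Gamma(r)$. Then (6) with $y=r'/\sqrt\tau$ gives

$$\liminf_{\tau\to0}\frac{\Phi(S(\tau))}{\tau\log(1/\tau)}\ge\frac{\Lambda(r)}{2r^2}\cdot\frac{\Gamma(r')/r'^2}{\Gamma(r)/r^2}.$$

The first factor is bounded away from zero. Taking $r=r'$ gives the lower bound in (i). The left side can be finite only if $\Gamma(r)/r^2$ is bounded above and away from zero on $(0,1/2]$. Corollary 3.1 gives the converse.

For TV, $\Gamma(\sqrt\tau/2)\le S(\tau)$ gives $\Phi(S(\tau))\ge\Lambda(\sqrt\tau/2)=\sqrt\tau$. The remaining claims follow from the cases $p=1$ and $p=2$ of Corollary 3.1. ■

The bounds in [14, 18] measure the discriminator class by how well it approximates a function $h_\theta$, rather than by $\Delta_\lambda$. Lemma 2.4 also gives a result in that form. The three choices in (3) are

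$$h_\theta=\log\frac{\rho_\nu}{\rho_\theta},\qquad h_\theta=\frac{\sqrt{\rho_\nu}-\sqrt{\rho_\theta}}{\sqrt{\rho_\nu}+\sqrt{\rho_\theta}},\qquad h_\theta=1-\frac{\rho_\theta}{\rho_\nu}.$$

For these, $\int h_\theta(\rho_\nu-\rho_\theta)$ is respectively the symmetrized KL, the squared Hellinger and the $\chi^2$ divergence. Whenever (3) is finite, there is a constant $B_1$ such that

$$h_\theta=\omega_\theta r_\theta\quad\text{with}\quad B_1^{-1}\le\omega_\theta\le B_1\quad\text{for all }\theta.\tag{20}$$

In the Hellinger case $B_1=2$ always works.

**Theorem 3.3** *Assume (A1) and (20). Assume also $k\le A_1a^2$, which holds for some $A_1$ if $\phi$ is twice differentiable at $1/2$ with $\phi'(1/2)>0$. Fix $\gamma>0$ with $8A_1B_1\gamma\le1$, and let $x\ge1$. With probability at least $1-2e^{-x}$,*

$$\int h_{\hat\theta}(\rho_\nu-\rho_{\hat\theta})\le C'\Big(\sup_\theta\inf_w\|a(f_w)-\gamma h_\theta\|^2_{L^2(M_\theta)}+\inf_\theta d_2(\theta)_++E\Big),$$

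*where $C'$ depends on $\phi,A_1,B_1,\gamma$. The almost sure version holds as in Theorem 3.1.*

**Proof.** Fix $\theta$ and $w$, drop the subscript $\theta$, and let $\zeta=a(f_w)-\gamma h$. Integrals and norms are taken under $M_\theta$. By (20), $h^2\le B_1hr$ and $r^2\le B_1hr$. Therefore

$$\begin{aligned}d_{1/2}(\theta)&\ge\int\{r\,a(f_w)-2A_1a(f_w)^2\}\\&\ge\gamma\int hr-\|r\|\|\zeta\|-4A_1\gamma^2\|h\|^2-4A_1\|\zeta\|^2\\&\ge\frac\gamma4\int hr-\Big(\frac{B_1}\gamma+4A_1\Big)\|\zeta\|^2 .\end{aligned}$$

The divergence in the statement equals $2\int hr\,dM_\theta$. Take the infimum of $\|\zeta\|$ over $w$, set $\theta=\hat\theta$, and apply (11). ■

**Remark 3.4** *For $\phi(t)=t$ we may take $A_1=0$ and $\gamma=1$. Then $d_2=2d_1$, and $a(f_w)$ may be replaced by $f_w$, because $\int r_\theta\,dM_\theta=0$. Up to a constant factor, Theorem 3.3 then improves (3) in three ways. The additive constant disappears, the sup norm becomes a squared $L^2$ norm, and the stochastic term becomes $\sqrt{(V+x)/N}$. The last two changes also sharpen the corresponding terms in [18]. The class built for Theorem 3.2 contains $1/2+h_\theta$ when $I$ is long enough, so the order $\sqrt{V/N}$ cannot be lowered. For $p=2$ the stochastic term is instead $\{V\log(N/V)+x\}/N$, provided $N\ge2V$.*

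## 4. Conclusion

We have shown that the worst-case $f$-divergence of the GAN estimator is of exact order $\Phi(S(V/N))$. The upper bound is an oracle inequality for general convex $f$, and the lower bound matches it for each measuring function, logarithms included. The choice of $\phi$ changes the exponent of the rate. A quadratic calibration function is necessary and sufficient for the best KL, Hellinger and $\chi^2$ rate, and it costs a factor $\sqrt{\log(N/V)}$ in total variation.

The results concern bounded $\phi$ and exact empirical minimizers, and for unbounded divergences they require the density ratio condition (A3). Exact rates for a prescribed architecture, and for density ratios that satisfy only moment conditions, are not settled here.
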